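# The number of steps of Dinkelbach's method for a nondifferentiable nonlinear fractional programming problem

Claude

*Autonomous unpublished manuscript*

For a fractional program with continuous semialgebraic data on a compact set, Dinkelbach's method is shown to reduce the error by a factor $\varepsilon$ in $O(\log 2\kappa+\log\log(1/\varepsilon))$ steps, where $\kappa$ bounds the ratio of two values of the denominator. The implied constant does not depend on the coefficients, and no differentiability, uniqueness, or second order condition is needed. For a concave-convex program with linear constraints, formed from separable terms with a doubling property and a fixed number of $\ell_p$ norms, and started at a nonnegative value, the constant is polynomial in the size of the integer matrices involved. In general it is exponential in the dimension, even for linear fractional programs.

## Introduction

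Let $X\subset\mathbb R^n$ be nonempty and compact, and let $F$ and $G$ be continuous on $X$, with $G>0$. Denote by $z^*$ the optimal value, and by $x^*$ an optimal point, of

$$\text{(P)}:\quad \underset{x\in X}{\text{maximize}}\ \ F(x)/G(x).\tag{1}$$

The case chiefly in view is that of Mond and Craven [10], where

$$F=f-s(\cdot|C_1),\qquad G=g+s(\cdot|C_2),\qquad X=\{x:-h(x)\in S\}.$$

Here $-f$ and $g$ are convex, $s(\cdot|C_i)$ is a support function, and $h$ is convex with respect to the cone $S$. Their duality theory turns on solving the system

$$0\in\partial(-f+zg)(u)+\partial(y^Th)(u)+v+zw,\qquad z=\frac{f(u)-v^Tu-y^Th(u)}{g(u)+w^Tu},\tag{2}$$

and they point out that a nonsingular hessian is more than this should require.

The natural way to solve (2) is by successive substitution. Starting from $z_0<z^*$, choose

$$x_k\in\operatorname*{argmax}_{X}\,(F-z_kG),\qquad z_{k+1}=F(x_k)/G(x_k).\tag{3}$$

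If $z_k\ge0$ and a constraint qualification holds, then $x_k$ and its multipliers satisfy the inclusion in (2) with $z=z_k$, and the quotient in (2) is $z_{k+1}$. This is Dinkelbach's method [8]. The question studied here is how many steps it needs when there is no hessian to rely on.

A step means one exact maximization in (3), and any maximizer may be chosen. Logarithms are to base 2. For $0<\varepsilon\le\frac14$, put

$$e_k=z^*-z_k,\qquad T(\varepsilon)=\min\{k:e_k\le\varepsilon e_0\},\qquad \kappa=G(x_0)/G(x^*).$$

Thus $\kappa\le\max_XG/\min_XG$. The bounds obtained have the form

$$T(\varepsilon)\le C\,\big(\log2\kappa+\log\log(1/\varepsilon)\big).\tag{4}$$

Theorem 1 gives (4) for all semialgebraic data, with $C$ depending only on the dimension and on the number and degrees of the polynomials. Theorem 2 gives a polynomial $C$, when $z_0\ge0$, for a class which includes the $\ell_p$ programs of [10] with linear constraints, integer matrices, and separable piecewise polynomial $f$ and $g$. Theorem 3 shows that $C$ can be exponential if the size of the matrix entries is disregarded, or quadratic constraints are admitted, or the number of norms is not fixed. In particular, the method is not strongly polynomial for linear fractional programming.

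## Convergence theorem

In this section and the next, divide $F$ and $G$ by a constant so that $G(x^*)=1$. Let $H=z^*G-F$, so that $H\ge0$ on $X$ and $H(x^*)=0$. Define

$$\Gamma(\eta)=\max\{G(x):x\in X,\ H(x)\le\eta\},$$

$$R(\tau)=\{\eta\in(0,\kappa e_0]:\ \Gamma(\eta)\le\kappa,\ \ \Gamma(\eta)-\Gamma(\eta/2)\ge\tau\}.$$

The set $R(\tau)$ records the scales at which $\Gamma$ rises appreciably. The method can be slow only at these scales.

**LEMMA 1.** *Let $Q,W,A\ge1$. Suppose that, for each $\tau\in(0,\frac12]$, the set $\log R(\tau)$ is covered by $Q$ intervals of length $W+A\log(1/\tau)$. Then*

$$T(\varepsilon)\le1+2\log\kappa+2QW+8QA\log\log(1/\varepsilon).$$

Proof. For each $k$ with $e_k>0$, write $\rho_k=e_{k+1}/e_k$, $G_k=G(x_k)$, and $H_k=H(x_k)=e_{k+1}G_k$. Since $F-z_kG=e_kG-H$,

$$e_kG(x)-H(x)\le e_kG_k-H_k=e_k(1-\rho_k)G_k\qquad(x\in X).\tag{5}$$

The choice $x=x^*$ gives $(1-\rho_k)G_k\ge1$, so $0\le\rho_k<1$ and $G_k\ge1$. If $\rho_k>0$, the choice $x=x_{k+1}$ gives

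$$(1-\rho_k\rho_{k+1})G_{k+1}\le(1-\rho_k)G_k.\tag{6}$$

Hence $G_{k+1}\le G_k\le\kappa$.

First count the steps with $\rho_k>\frac12$. Let $\Phi_k=(1-\rho_k)G_k^2\ge1$. By (6) and the inequality

$$(1-\rho_k\rho_{k+1})^2\ge4\rho_k(1-\rho_k)(1-\rho_{k+1}),$$

each such step has $\Phi_{k+1}\le\Phi_k/2$. A maximal run $k,\dots,k+r-1$ of these steps is therefore finite, and

$$\tfrac12G_{k+r}^2\le\Phi_{k+r}\le2^{-r}\Phi_k\le2^{-r-1}G_k^2 .$$

So there are at most $2\log\kappa$ of them altogether.

Next, (5) shows that $\Gamma(H_k)=G_k$ and $\Gamma(H_k/2)\le G_k-\rho_kG_k/2$. Thus $H_k\in R(\rho_k/2)$ whenever $\rho_k>0$. For $j\ge0$, put step $k$ in class $j$ if

$$2^j\le\log(1/\rho_k)<2^{j+1}.$$

The numbers $H_k$ of this class lie in $R(\tau)$, where $\log(1/\tau)=3\cdot2^j$. Their logarithms are at least $2^j$ apart, because $H_k\le\rho_kH_i$ for $i<k$. So class $j$ has at most $Q(1+3A+2^{-j}W)$ members.

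If $e_{k+1}>\varepsilon e_0$, then $\rho_k>\varepsilon$. Such a step either has $\rho_k>\frac12$, or belongs to a class with $j<\log\log(1/\varepsilon)$. Summing over these classes proves the lemma. □

**THEOREM 1.** *Let the set $\{(x,F(x),G(x)):x\in X\}$ be described by a Boolean combination of sign conditions on $N$ real polynomials of degree at most $d$, where $N,d\ge2$. Then* (4) *holds with $C=(Nd)^{O(n)}$, whatever the coefficients of these polynomials.*

Proof. Let

$$Y=\{(\eta,y):H(x)\le\eta\text{ and }G(x)\ge y\text{ for some }x\in X\}.$$

This set is defined with one block of $n+2$ existential quantifiers. By quantifier elimination ([2], Theorem 14.16), it is described by sign conditions on $(Nd)^{O(n)}$ polynomials of degree $d^{O(n)}$. The product of the nonzero ones vanishes on the boundary of $Y$. Write this product as $\sum_ip_i(y)\eta^i$, omitting terms with $p_i\equiv0$. Its total degree is at most some $D=(Nd)^{O(n)}$, with $D\ge2$.

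The complex roots of all the $p_i$ number at most $D^2$. Fix $\tau$, and let $\theta=\tau/(4D^2)$. Call $y\in[1,\kappa]$ *good* if its distance from every root is at least $\theta$. Every subinterval of $[1,\kappa]$ of length $\tau$ contains a good point. If $y$ and $y'$ are good, factorizing $p_i$ gives

$$0<|p_i(y')|\le(1+\kappa/\theta)^D|p_i(y)|.\tag{7}$$

Suppose that $R(\tau)$ is not empty, and fix one good point $y'$.

Given $\eta\in R(\tau)$, choose a good $y$ with $\Gamma(\eta/2)<y\le\Gamma(\eta)$. Then $(\eta,y)\in Y$ and $(\eta/2,y)\notin Y$. Hence $\sum_ip_i(y)\tilde\eta^{\,i}=0$ for some $\tilde\eta\in[\eta/2,\eta]$. The two terms of largest modulus in this sum, with indices $i$ and $j$ say, have moduli within a factor $D$ of each other. By (7),

$$\Big|\log\eta-\frac1{j-i}\log\Big|\frac{p_i(y')}{p_j(y')}\Big|\Big|\le1+\log D+2D\log(1+\kappa/\theta).$$

So Lemma 1 applies with $Q=D^2$, $W=O(D\log(D\kappa))$, and $A=O(D)$. □

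## Polynomial convergence theorem

A continuous convex function $\varphi$ on an interval will be called *$(m,M)$-doubling* if the interval can be cut into at most $m$ closed pieces with the following property. Suppose that $t-2h$ and $t+2h$ lie in one piece, where $h$ has either sign. Suppose also that $D$ differs from $\varphi$ by an affine function, and is nonnegative and nondecreasing as its argument moves from $t-2h$ to $t+2h$. Then

$$D(t+h)\le2^MD(t).\tag{8}$$

The property is preserved by positive multiples, affine changes of variable, and restriction to a subinterval. It is verified in the last section for piecewise polynomials, powers, logarithms, and entropy.

Let $a_1,\dots,a_N\in\mathbb Z^n$, repetitions being allowed. Let $\Delta\ge1$ bound the moduli of all minors of the matrix with these rows. Suppose that $X=\{x:a_j^Tx\le\beta_j\ (j\in J_0)\}$, and that each of $-F$ and $G$ has the form

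$$c_0+c^Tx+\sum_j\varphi_j(a_j^Tx)+\sum_l\Big(\sum_{j\in B_l}|\omega_ja_j^Tx-\beta_j|^{p_l}\Big)^{1/p_l}.\tag{9}$$

Each index $j\le N$ is used once, for a constraint, a function $\varphi_j$, or a coordinate of a norm. Each $\varphi_j$ is $(m,M)$-doubling on the interval $a_j^TX$. The numbers $c_0$, $c$, $\beta_j$, and $\omega_j>0$ are arbitrary reals, and $1<p_l<\infty$. Let $\nu\ge0$ be the total number of norms in $F$ and $G$.

Take $M\ge2$ so large that, for each exponent $p=p_l$, the functions

$$d_u(t)=\big(|u+t|^p-|u|^p\big)/p-|u|^{p-1}(\operatorname{sgn}u)\,t$$

satisfy

$$d_u(2t)\le2^Md_u(t)\qquad(u,t\in\mathbb R).\tag{10}$$

This requirement depends on $p$ alone. Indeed, the ratio $d_u(2t)/d_u(t)$ equals $2^p$ if $u=0$. Otherwise it is a continuous function of $t/u\ne0$, with limits $4$ at zero and $2^p$ at infinity.

**THEOREM 2.** *For such a problem, if $z_0\ge0$, then*

$$T(\varepsilon)\le C_0\,mMN^{3\nu+6}\big(\log(2m\Delta\kappa)+\log\log(1/\varepsilon)\big),$$

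*where $C_0$ is an absolute constant.*

The proof uses a variant of a lemma of Goemans (see [11]).

**LEMMA 2.** *Let $c\in\mathbb R^r$ and $K\ge1$. There are at most $r$ positive numbers $t_i$ such that every nonzero value $|c^Ta|$, with $a\in\mathbb Z^r$ and $\|a\|_\infty\le K$, lies in some interval $[t_i,(rK)^rt_i]$.*

Proof. Among these vectors choose $a^1,\dots,a^r$ in turn, where $a^i$ minimizes $|c^Ta|$ outside the span of its predecessors. Let $t_i=|c^Ta^i|$; these numbers are nondecreasing. Given $a$ with $c^Ta\neq0$, take the least $i$ for which $a$ lies in the span of $a^1,\dots,a^i$. Then $|c^Ta|\ge t_i$. By Cramer's rule, the coefficients of $a$ have modulus at most $i!K^i$. So $|c^Ta|\le i\cdot i!K^it_i\le(rK)^rt_i$, and $t_i>0$. □

Proof of Theorem 2. The function $\Gamma$ will be compared with the value of a linear program, whose matrix does not depend on $\eta$.

*(i) Decomposition of $H$.* Since $z^*>0$, $H$ also has the form (9). A relative interior point of $X$ is mapped into the relative interior of each $a_j^TX$, so the subdifferential sum and chain rules apply ([12], Theorems 23.8 and 23.9). Hence there are subgradients of the terms of $H$ at its minimizer $x^*$, and Kuhn–Tucker multipliers $y_j\ge0$ $(j\in J_0)$, whose contributions sum to zero.

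Subtract from each term its supporting affine function at $x^*$. With $\xi=x-x^*$, this gives

$$H(x)=\sum_{j\in J}D_j(a_j^T\xi)+\sum_{l=1}^{\nu}E_l(x)\qquad(x\in X),$$

where every term is nonnegative and vanishes at $x^*$. Here $J$ consists of $J_0$, for which $D_j(t)=-y_jt$, and the indices of the $\varphi_j$. Each $D_j$ is $(m,M)$-doubling. Set $D_j=+\infty$ outside $a_j^T(X-x^*)$, so that the first sum is finite exactly on $X$.

Collecting the terms which come from $G$ gives a vector $\gamma$ with

$$0\le G(x)-1-\gamma^T\xi\le H(x)/z^*\qquad(x\in X).\tag{11}$$

Let $\delta(\eta)=\max\{\gamma^T\xi:x\in X,\ H(x)\le\eta\}$. Then

$$1+\delta(\eta)\le\Gamma(\eta)\le1+\delta(\eta)+\eta/z^*.\tag{12}$$

*(ii) The norms.* Fix $l$, and let $q$ be conjugate to $p=p_l$. Write $Y_j=\omega_ja_j^Tx-\beta_j$ for $j\in B_l$, with value $Y^*$ at $x^*$. Then $E_l=\|Y\|_p-v^TY$, where $v$ is a subgradient of the norm at $Y^*$. Put

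$$u_j=|v_j|^{q-1}\operatorname{sgn}v_j,\qquad\lambda_l^*=\|Y^*\|_p,\qquad\sigma_l=(1-\|v\|_q^q)/q\ge0.$$

Then $Y^*=\lambda_l^*u$ and $\sigma_l\lambda_l^*=0$. Introduce a variable $\lambda_l=\lambda_l^*+\mu_l\ge0$, and let

$$\zeta_j=Y_j-\lambda_lu_j=\omega_ja_j^T\xi-u_j\mu_l .$$

For $\lambda_l>0$, direct calculation gives

$$\sigma_l\lambda_l+\sum_{j\in B_l}\lambda_l\,d_{u_j}(\zeta_j/\lambda_l)=\frac{\|Y\|_p^p}{p\lambda_l^{p-1}}+\frac{\lambda_l}q-v^TY.\tag{13}$$

At $\lambda=0$, interpret $\lambda d_u(\zeta/\lambda)$ as $0$ if $\zeta=0$, and as $+\infty$ otherwise. This function is closed and convex in $(\zeta,\lambda)$, and nonincreasing in $\lambda$. By Young's inequality, the minimum of (13) over $\lambda_l\ge0$ is $E_l$, attained at $\lambda_l=\|Y\|_p$.

Replace each $E_l$ by the left side of (13). The result is a function $\hat H(\xi,\mu)$, which is a sum of at most $2N$ nonnegative convex terms. The set $K(\eta)=\{\hat H\le\eta\}$ is compact and convex, and projects onto $\{\xi:x\in X,\ H(x)\le\eta\}$. Let $\Lambda_l(\eta)$ be the maximum of $\lambda_l$ on $K(\eta)$. It is nondecreasing in $\eta$, and positive for $\eta>0$.

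*(iii) A linear program.* Let $\Pi(\eta)$ be the polyhedron defined by

$$\pm a_j^T\xi\le\max\{t\ge0:D_j(\pm t)\le\eta\}\qquad(j\in J),\tag{14}$$

$$\pm\Big(a_j^T\xi-\frac{u_j}{\omega_j}\mu_l\Big)\le\max\Big\{t\ge0:\Lambda_l(\eta)\,d_{u_j}\Big(\frac{\pm\omega_jt}{\Lambda_l(\eta)}\Big)\le\eta\Big\}\qquad(j\in B_l),\tag{15}$$

$$-\mu_l\le\lambda_l^*,\qquad\text{and}\quad\mu_l\le\eta/\sigma_l\ \text{ if }\sigma_l>0.\tag{16}$$

There are at most $4N$ inequalities; denote their right sides by $b_i(\eta)\ge0$. Let $L(\eta)$ be the maximum of $\gamma^T\xi$ on $\Pi(\eta)$. It is finite, because (14) forces $x\in X$. Since $K(\eta)\subset\Pi(\eta)$, $\delta(\eta)\le L(\eta)$.

For an estimate in the other direction, let $0<\theta\le\frac12$, $U=4N(2N/\theta)^M$, and $\eta'=\eta/U$. It will be shown that

$$\delta(\eta/2)\ge(1-\theta)L(\eta')-2\theta\qquad(0<\eta\le z^*).\tag{17}$$

Let $\chi\in\Pi(\eta')$ attain $L(\eta')$. Let $\bar\chi\in K(\eta')$ be the average of $\nu$ points which attain the respective $\Lambda_l=\Lambda_l(\eta')$; if $\nu=0$, take $\bar\chi=0$. The point $(1-\theta)\chi+\theta\bar\chi$ lies in $\Pi(\eta')$, and has $\lambda_l\ge\theta\Lambda_l/N$ for every $l$. At this point, (10) and (15) give

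$$\lambda_l\,d_{u_j}(\zeta_j/\lambda_l)\le(2N/\theta)^M\Lambda_l\,d_{u_j}(\zeta_j/\Lambda_l)\le(2N/\theta)^M\eta'.$$

The other terms of $\hat H$ are at most $\eta'$, so the point lies in $K(\eta/2)$. Also $\gamma^T\xi\ge-2$ at $\bar\chi$, by (11) and $G>0$. This proves (17).

*(iv) The multipliers.* Fix $\tau\in(0,\frac12]$, and take $\theta=\tau/(16\kappa)$. Since $e_0\le z^*$, the points of $R(\tau)$ which exceed $\tau z^*/2$ have logarithms in one interval of length $\log(2\kappa/\tau)$.

Let $\eta$ be any other point of $R(\tau)$. By (12), $\delta(\eta)-\delta(\eta/2)\ge\tau/2$ and $\delta(\eta/2)\le\kappa-1$. Then (17) gives first $L(\eta')\le2\kappa$, and next $L(\eta')\le\delta(\eta/2)+4\kappa\theta$. Therefore $L(\eta)-L(\eta')\ge\tau/4$.

Let $r\ge0$ be a basic optimal dual solution of the linear program at $\eta'$. Then $L(\eta')=r^Tb(\eta')$ and $L(\eta)\le r^Tb(\eta)$. So, for some $i$,

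$$r_ib_i(\eta')\le2\kappa,\qquad r_i\big(b_i(\eta)-b_i(\eta')\big)\ge\tau/(16N).\tag{18}$$

Since $X$ is bounded, the constraint matrix has rank $n+\nu$, and $n+\nu<N$. By Cramer's rule, $r_i$ is a quotient of two determinants of order $n+\nu$. The rows of both are constraint rows, except that one row of the numerator is $(\gamma^T,0)$. Expand along the last $\nu$ columns, and along that row.

Each determinant is then an integer combination of the numbers $\pi$ and $\gamma_h\pi$ $(1\le h\le n)$. Here $\pi$ runs over the products having one factor from each set $\{1\}\cup\{u_j/\omega_j:j\in B_l\}$. There are at most $N^{\nu+1}$ such numbers, and the integer coefficients have modulus at most $N^\nu\Delta$. By Lemma 2, $1/r_i$ is within a factor $V$ of a number $B$ from a fixed list of at most $N^{2\nu+2}$ positive numbers, where

$$\log V=N^{\nu+1}\log(N^{2\nu+1}\Delta).$$

With $\Theta=16N\kappa V/\tau$, (18) implies that

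$$b_i(\eta/U)\le\Theta B,\qquad b_i(\eta)-b_i(\eta/U)\ge B/\Theta.\tag{19}$$

*(v) The solutions of* (19). Fix $i$ and $B$. It will be shown that the logarithms of the solutions $\eta$ of (19) lie in $m$ intervals of length $\log U+O(M\log(m\Theta))$.

If $b_i$ is constant, there are no solutions. If $b_i$ comes from (15), then (10) and the monotonicity of $\Lambda_l$ give

$$b_i(t\eta)\ge\tfrac12t^{1/M}b_i(\eta)\qquad(t\ge1).$$

The same holds for $b_i(\eta)=\eta/\sigma_l$. In these cases, any two solutions of (19) satisfy $\eta_2\le U(2\Theta^2)^M\eta_1$.

Suppose that $b_i$ comes from (14), and write $D(t)=D_j(\pm t)$ for $t\ge0$. By (19), $\eta/U<D\le\eta$ on an interval of length $B/\Theta$ contained in $[0,2\Theta B]$. A subinterval of length $2h_0=B/(m\Theta)$ lies in one of the $m$ pieces of $D_j$. Assign $\eta$ to that piece.

Let $\eta_1$ and $\eta_2$ be assigned to the same piece, and let $t_1$ and $t_2$ be the midpoints of their subintervals. If $t_2\le t_1$, then $D(t_2)\le D(t_1)$. Otherwise move from $t_1$ to $t_2$ by steps $t\mapsto t+h$, where

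$$h=\min\big\{\tfrac12(t-t_1+h_0),\ \tfrac12(t_2+h_0-t),\ t_2-t\big\}.$$

Inequality (8) applies to each step. Each step but the last multiplies $t-t_1+h_0$ by $\frac32$, or halves $t_2+h_0-t$. Both quantities stay in $[h_0,2\Theta B]$, so there are $O(\log(m\Theta))$ steps. In either case,

$$\eta_2/U<D(t_2)\le2^{O(M\log(m\Theta))}D(t_1)\le2^{O(M\log(m\Theta))}\eta_1,$$

which proves the assertion.

Lemma 1 now applies with

$$Q=1+4mN^{2\nu+3},\qquad W=O\big(M\log(mN\kappa V)\big),\qquad A=O(M).$$

Since $\log V=O(N^{\nu+3}\log2\Delta)$, the theorem follows. □

## Lower bound theorem

**THEOREM 3.** *Let $r\ge1$ be an integer, and let $\log\log(1/\varepsilon)=3r+9$. There is a problem of each of the following kinds, with $O(r)$ variables and constraints, $1\le G\le2$, and $z^*=1$, for which $T(\varepsilon)>2^r$ when $z_0=0$:*

(a) *$F$ and $G$ are affine, $X$ is a polytope, and the data are rational;*

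(b) *$F$ and $G$ are affine, the constraints are linear or convex quadratic, and all coefficients are $0$ or $\pm1$;*

(c) *the problem has the form in Theorem 2, with no functions $\varphi_j$, all $p_l=2$, $N=O(r)$, and $\log\Delta=O(r)$.*

Proof. Put $\alpha=2^{-r}$, $j=3r+9$, and $K=2^{3j+2}$. Each example will have a variable $y\in[0,1]$ and a function $H$ with minimum $0$, and will have $G=1+y$ and $F=G-H$. The function $\delta(\eta)=\max\{y:H\le\eta\}$ will satisfy

$$\eta^\alpha/K\le\delta(\eta)\le K\eta^\alpha\qquad(\varepsilon\le\eta\le1).\tag{20}$$

First, (20) implies the conclusion. Given $e_k\in(0,1]$, set

$$\tilde\eta=\Big(\frac{e_k}{2K}\Big)^{1/(1-\alpha)},\qquad\eta^\circ=\tilde\eta\,(4K^2)^{-1/\alpha}.$$

Suppose that $\eta^\circ\ge\varepsilon$. The point $x_k$ maximizes $e_ky-H$, so its coordinate $y_k$ satisfies

$$e_ky_k\ge e_k\delta(\tilde\eta)-\tilde\eta\ge e_k\tilde\eta^\alpha/(2K).$$

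But $\delta(\eta^\circ)\le\tilde\eta^\alpha/(4K)$. Hence $H(x_k)>\eta^\circ$, and $e_{k+1}>\eta^\circ/2$.

Define $\ell_0=0$ and $\ell_{k+1}=\ell_k/(1-\alpha)+2^{r+2}\log2K$. For $k\le2^r$, $(1-\alpha)^{-k}\le4$, so that

$$\ell_k\le2^{2r+4}(3j+3)\le2^j=\log(1/\varepsilon).$$

If $k<2^r$ and $\log(1/e_k)\le\ell_k$, then $\log(2/\eta^\circ)\le\ell_{k+1}$. Thus $\eta^\circ\ge\varepsilon$, and $\log(1/e_{k+1})<\ell_{k+1}$. By induction from $e_0=1$, $e_k>\varepsilon$ for all $k\le2^r$.

For (b), take $0\le t_i\le1$ and $t_{i+1}^2\le t_i$, with $H=t_0$ and $y=t_r$. Then $\delta(\eta)=\eta^\alpha$.

For (a), let $R_i=2^{2^{j-i}}$ and $c_i=2R_{i+1}$. Let $\sigma_i$ and $\sigma_i'$ be integer powers of 2 within a factor 2 of $c_i^{\alpha-1}$ and $c_i^{-\alpha}$, respectively. Starting from $u_0=\eta$ and $v_0=1$, define, for $0\le i<j$,

$$u_{i+1}=\min(c_iu_i,\,c_iv_i),\qquad v_{i+1}=u_i+v_i.\tag{21}$$

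Then, starting from $U_j=u_j$ and $V_j=v_j$, define backwards

$$U_i=\min(u_i+\sigma_iU_{i+1},\ \sigma_i'V_{i+1}),\qquad V_i=\min(v_i+\sigma_iU_{i+1},\ \sigma_i'V_{i+1}).\tag{22}$$

Let $\varepsilon\le\eta\le1$. Since $R_0=1/\varepsilon$ and $R_i=R_{i+1}^2$, induction in (21) shows that $1/R_i\le v_i/u_i\le R_i$. It will be shown that $U_i$ and $V_i$ are within a factor $K_i=2\cdot8^{j-i}$ of $u_i^{1-\alpha}v_i^\alpha$ and $u_i^\alpha v_i^{1-\alpha}$, respectively. This holds for $i=j$, since $R_j=2$.

Assume it for $i+1$. Let $a\le b$ be the numbers $u_i,v_i$ in order, and put $a'=a^{1-\alpha}b^\alpha$ and $b'=a^\alpha b^{1-\alpha}$. Then $a\le a'\le b'\le b$. Since $u_{i+1}=c_ia$ and $b\le v_{i+1}\le2b$, the numbers $\sigma_iU_{i+1}$ and $\sigma_i'V_{i+1}$ are within a factor $4K_{i+1}$ of $a'$ and $b'$. The assertion for $i$ now follows from

$$a'\le\min(a+a',b')\le2a',\qquad\min(b+a',b')=b'.$$

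In particular, $V_0$ is within a factor $K_0=K/2$ of $\eta^\alpha$.

Now regard all of $u_i,v_i,U_i,V_i$ as nonnegative variables. Replace "$=$" in (21) and (22) by "$\le$", so that each minimum gives two linear inequalities. Add the constraints $u_0\le1$, $v_0\le1$, $0\le y\le1$, and $y\le V_0$, and let $H=u_0$. This defines a polytope. All right sides in (21) and (22) are nondecreasing in the variables. Therefore $\delta(\eta)=\min(1,V_0)$, with $V_0$ computed by the recursion from $u_0=\eta$, and (20) holds.

For (c), modify (a). For each of the $4j$ products $cw$ of a coefficient $c\in\{c_i,\sigma_i,\sigma_i'\}$ with a variable $w$, substitute a new variable $w'\ge0$. Give $w'$ an upper bound exceeding all feasible values of $cw$, and add to $H$ the penalty

$$\Omega\Big(\sqrt2\,\big(w'^2+c^2w^2\big)^{1/2}-w'-cw\Big),$$

where $\Omega>0$. The penalty is nonnegative, and vanishes exactly when $w'=cw$. Every vector $a_j$ of the resulting problem has at most three nonzero entries, each $\pm1$. So $\log\Delta=O(r)$, by Hadamard's inequality.

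The new function $\delta_\Omega$ satisfies $\delta_\Omega\ge\delta$. By compactness, $\delta_\Omega(\eta)\to\delta(\eta)$ as $\Omega\to\infty$. Choose $\Omega$ so that $\delta_\Omega\le\sqrt2\,\delta$ at the finitely many powers of 2 in $[\varepsilon,1]$. By monotonicity, $\delta_\Omega(\eta)\le\sqrt2K_0(2\eta)^\alpha\le K\eta^\alpha$ throughout that interval, so (20) holds again. □

## Discussion and examples

Theorem 1 uses no convexity. It applies to the problem of [10] whenever $f,g,h,S,C_1,C_2$ are semialgebraic, $X$ is compact, and $F$ and $G$ are continuous on $X$. By the Tarski–Seidenberg theorem, $C$ then depends only on the dimensions and on the number and degrees of the defining polynomials. Semidefinite constraints are included. For $O(n)$ polynomials of bounded degree, Theorems 1 and 3 place the best constant in (4) between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

A convex function with $m$ polynomial pieces of degree at most $d\ge1$ is $(m,2d)$-doubling. For, in (8), $0\le D\le D(t)$ between $t-2h$ and $t$, and Chebyshev's inequality for polynomials gives $D(t+h)\le4^dD(t)$.

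If instead $\varphi''(t)=c|t|^\gamma$ for $t\ne0$, cut the domain at $0$. Then $\varphi''$ varies by at most a factor $3^{|\gamma|}$ between $t-h$ and $t+h$. Taylor's formula at $t-h$ gives $D(t+h)\le4\cdot3^{|\gamma|}D(t)$. This covers $|t|^p$, $-\sqrt t$, $-\log t$, and $t\log t$.

Theorem 2 therefore applies, with $\nu=2$, to the problem

$$\text{maximize}\ \ \big[f(x)-\|S_1x\|_{p_1}\big]\big/\big[g(x)+\|S_2x\|_{p_2}\big]$$

of [10] over a polytope, when the matrices are rational, $z^*>z_0\ge0$, and $-f$ and $g$ are sums of such functions. A term $(x^TBx)^{1/2}$, with $B$ rational and positive semidefinite, takes the required form on completing squares. An $\ell_1$ norm is a sum of terms $\varphi_j$, and an $\ell_\infty$ norm needs one extra variable.

For these problems, one more maximization also gives a dual solution. If $k=T(\varepsilon)$, then $z=z_k/(1-\varepsilon)$ lies in $[z^*,z^*/(1-\varepsilon)]$. A maximizer of $F-zG$, with its multipliers, is then feasible for the dual problem (D) of [10], with value $z$. In all of this, compactness supplies the solutions of the inclusion in (2). No criterion for the local solvability property of [10] is claimed.

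Both terms in (4) are needed. Let $X=[0,1]$, $G=c+x$ with $c>0$, $F=G-x^2$, and $z_0=0$. Then $e_{k+1}=e_k^2/(4c+2e_k)$. For $c=1$, $T(\varepsilon)$ has order $\log\log(1/\varepsilon)$. For small $c$, $e_{k+1}\ge e_k/4$ while $e_k\ge2c$, and so $T(2c)$ has order $\log\kappa$. Whether Theorem 2 extends to a fixed number of nonlinear constraints is left open.

The iteration (3) is due to Isbell and Marlow [9] for linear data, and to Dinkelbach [8] in general. Schaible [13] proved superlinear convergence, and local quadratic convergence under further hypotheses; for accelerated variants, see [5]. For a single semialgebraic problem, the semismoothness results of Bolte, Daniilidis and Lewis [4] give a local order greater than one. The neighbourhood and the constants there depend on the problem, whereas (4) counts every step, uniformly in the coefficients.

For linear objectives on subsets of $\{0,1\}^n$, Radzik [11] proved a strongly polynomial bound, which Dadush, Koh, Natura and Végh [7] improved for a look-ahead variant. Inequality (6), and the use of Goemans' lemma, come from that theory. Theorem 2 is a counterpart for continuous nonlinear problems, and Theorem 3(a) shows that no strongly polynomial bound holds for general polytopes. The latter also applies to the look-ahead variant: $1\le G\le2$ forces $\rho_k\le\frac12$, so its doubled step is never accepted.

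Bounds which involve the matrix, but not the costs or right sides, go back to Tardos [14]. They have been extended to separable convex quadratic programs in [6], and so to the individual steps (3) for such data. The recursion (21) draws on the folding construction of Ben-Tal and Nemirovski [3], and on the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [1]. As in [1], its coefficients have exponentially many digits, which Theorem 2 shows to be unavoidable.
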